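\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\unit}{\mathbf{1}}
\newcommand{\Sep}{\mathrm{Sep}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\E}{\mathbf{E}}
\allowdisplaybreaks

\title{Tight bounds for testing quantum separability\\ with a growing number of parties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many copies of a $k$-party mixed state are needed to test whether it is fully separable or $\eps$-far from separable in trace distance. For $k$ qubits and small constant $\eps$, the answer is $\Theta(2^k k\log k)$. More generally it is $\Theta\bigl(\eps^{-4}k\log k\sum_{j\ge w}\binom kj\bigr)$, where $3^w\asymp k\log k/\eps^2$, as long as $w/k$ stays bounded below $3/4$. Beyond that point it is $4^{k-o(k)}/\eps^2$.

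For $k$ parties of dimension $d$, the answer is $\Theta(d^{k+1}k\log k/\eps^4)$ down to an explicit threshold on $\eps$, with constants independent of both $k$ and $d$. For two parties our bounds match for all small $\eps$ and give $\Theta(\min\{d^3/\eps^4,d^4/\eps^2\})$. This improves the $\Omega(d^2/\eps^2)$ lower bound of B\u{a}descu and O'Donnell.
\end{abstract}

\section{Introduction}

A state on $\CC^{d_1}\otimes\dots\otimes\CC^{d_k}$, where $k\ge2$ and all $d_i\ge2$, is (fully) \emph{separable} if it is a mixture of states $\rho_1\otimes\dots\otimes\rho_k$. Every other state is entangled. We consider the following problem:
\begin{quote}
By measuring $n$ copies of an unknown state $\rho$ jointly, distinguish the case that $\rho$ is separable from the case that its trace distance from every separable state is at least $\eps$.
\end{quote}
Let $n^*(\eps)$ be the least $n$ for which this is possible. For two parties of dimension $d$, B\u{a}descu and O'Donnell~\cite{BO} proved $n^*(\eps)=\Omega(d^2/\eps^2)$ when $\eps=\Omega(1/\sqrt d)$, while tomography gives $O(d^4/\eps^2)$. We close this gap by means of bounds that remain sharp when the number of parties grows. Put
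\[
D=\prod_i d_i,\qquad s=\sum_i d_i,\qquad L=\sum_i d_i\log\frac{es}{d_i},\qquad Q=\prod_i\binom{d_i+1}{2}.
\]
Theorems~\ref{thm:upper} and~\ref{thm:lower} show that if $\max_i d_i\le D^{1-\gamma}$ and $0<\eps\le\eps_0(\gamma)$, then
\begin{equation}\label{eq:general}
c_\gamma\min\Bigl\{\frac{DL}{\eps^4},\frac{Q}{\eps^2}\Bigr\}\le n^*(\eps)\le C\min\Bigl\{\frac{DL}{\eps^4},\frac{D^2}{\eps^2}\Bigr\}.
\end{equation}
The constants do not depend on $k$. When all $d_i=d$ we may take $\gamma=1/2$, and we obtain $n^*(\eps)=\Theta(d^{k+1}k\log k/\eps^4)$ whenever $\eps^2\ge L(2/(d+1))^k$. Since $Q\ge D^2/2^k$, the two sides also match for every $\eps\le\eps_0$ when $k$ is bounded.

For many qubits, neither side of~\eqref{eq:general} is correct for all $\eps$, and a third regime appears. Here $L=2k\log(ek)$. Let $w=\lceil\log_3(L/\eps^2)\rceil$. The same two theorems show that, for each fixed $\eta>0$ and all $\eps\le\eps_0$,
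\begin{align}
n^*(\eps)&=\Theta_\eta\Bigl(\frac{k\log k}{\eps^4}\sum_{j\ge w}\binom kj\Bigr)&&\text{if } w\le(3/4-\eta)k,\label{eq:qubits}\\
n^*(\eps)&=4^{k-o(k)}/\eps^2&&\text{if } w\ge(3/4-o(1))k.\label{eq:top}
\end{align}
At $\eps=2^{-k/2}$, for example, both terms in the upper bound of~\eqref{eq:general} grow like $8^k$, whereas the true exponential rate is about $7.73^k$. The reason is that the separable states have little extent along typical directions of high Pauli weight.

Some cases remain open. In~\eqref{eq:top} we determine only the exponential rate. For higher local dimensions and $\eps^2<DL/Q$, a gap of at most $O(2^k)$ remains. The lower bound does not cover very unbalanced systems such as $\CC^2\otimes\CC^d$. Finally, the constant $\eps_0$ is small, and our testers are not computationally efficient.

\subsection{Previous work}

Montanaro and de Wolf~\cite{MW} proved a bipartite lower bound of $\Omega(d^2)$ at constant accuracy. To our knowledge, the best published bipartite bounds are the lower bound of~\cite{BO} and the $O(D^2/\eps^2)$ tomography bound~\cite{OW}; see also~\cite{HHJWY}. That $d^3$ might be the answer is raised in~\cite{BO}, on the evidence of~\cite{AS17}. Bernasconi and Malavolta~\cite{BM} test multipartite separability in the weaker Frobenius norm. The factor $k\log k$ is familiar from volume estimates for separable states~\cite{AS06}.

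Our testers first learn the state in a $\chi^2$-type norm and then certify the result. This plan is due to Acharya, Daskalakis and Kamath~\cite{ADK}, and the quantum certification step is due to B\u{a}descu, O'Donnell and Wright~\cite{BOW}. Lemma~\ref{lem:sample} is a version of the minimax and conditional-information argument of Chen, O'Donnell, Pelecanos and Wright~\cite[Appendix A]{COPW}; see also~\cite{JHL,GPSTW}. It uses the measurement of Beigi and Tomamichel~\cite{BT}. We build on it two multiscale learners that lose no logarithmic factors.

The lower bounds of~\cite{MW,BO} compare an ensemble with the maximally mixed state, and such a comparison cannot give more than $O(D/\eps^2)$. We compare two ensembles with matching moments. Fanizza, O'Donnell and Wadhwa~\cite{FOW} and Wang~\cite{Wang} used this classical method for spectral properties, and Wang's encoding of moments along Haar-random directions is the closest to ours. Our directions are product states. The main additional work is to prove distance from separability uniformly in $k$, and to hide the low-weight Pauli coefficients behind Gaussian noise that preserves separability.

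\subsection{Outline}

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:upper} proves the upper bounds, and Section~\ref{sec:lower} proves the lower bounds.

\section{Preliminaries}\label{sec:prelim}

Logarithms are natural, $\norm{\cdot}_p$ is the Schatten norm, and $\unit$ is the identity.

\subsection{Product states}

Let $\Sep$ be the set of separable states, and write $P_x=|x\rangle\langle x|$. Product vectors have unit length, and a \emph{random} product vector $v$ has independent Haar factors. Thus $\E P_v=\unit/D$. More generally, $\E P_v^{\otimes r}$ is the normalized projector onto the product of the local symmetric subspaces. Hence every unit vector $\psi$ satisfies
\begin{equation}\label{eq:moments}
\E|\ip{\psi|v}|^{2r}\le\frac1{N_r},\qquad N_r=\prod_i\binom{d_i+r-1}{r},
\end{equation}
with equality when $\psi$ is a product vector. Note that $N_2=Q$.

As a function of positive reals $d_i$, the quantity $L$ is homogeneous of degree one. It is increasing, since $\partial_iL=\log(es/d_i)$, and it satisfies $s\le L\le s\log(ek)$.

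For Hermitian $W$, let $h(W)$ be the maximum of $|\ip{x|W|x}|$ over product vectors $x$.

\begin{lemma}\label{lem:net}
There is a set of at most $e^{5L}$ product vectors on which, for every Hermitian $W$, the maximum of $|\ip{x|W|x}|$ is at least $h(W)/2$.
\end{lemma}
\begin{proof}
Take a $d_i/(4s)$-net of size at most $(12s/d_i)^{2d_i}$ in the $i$th unit sphere, and form all products. Rounding the $i$th factor changes its projector by at most $d_i/(2s)$ in trace norm. It therefore changes $\ip{x|W|x}$ by at most $h(W)d_i/(2s)$. Sum over $i$.
\end{proof}

\subsection{Pauli weights}

Suppose all parties are qubits. The weight $|\pi|$ of a Pauli string $\pi$ is its number of nonidentity factors. Define
\[
\chi_\pi(x)=3^{|\pi|/2}\ip{x|\pi|x},\qquad e_\pi=3^{-|\pi|/2}\pi/D.
\]
The functions $\chi_\pi$ of a random product vector are orthonormal, and $P_x=\sum_\pi\chi_\pi(x)e_\pi$.

For product vectors $x,y$, let $u_i$ be the inner product of their $i$th Bloch vectors, and let $u_S=\prod_{i\in S}u_i$. If $x$ is random, the $u_i$ are independent and uniform on $[-1,1]$. Let $\Pi_w$ be the orthogonal projection onto the span of the strings of weight at least $w$. Then
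\begin{equation}\label{eq:kernels}
\sum_{\pi\text{ with support }S}\chi_\pi(x)\chi_\pi(y)=3^{|S|}u_S,\qquad \tr\bigl(\Pi_w(P_x)P_y\bigr)=\frac1D\sum_{|S|\ge w}u_S.
\end{equation}
Put $\nu_j=3^j\binom kj$ and $p_w=\sum_{j\ge w}\binom kj$. Then $\norm{\Pi_w(P_x)}_2^2=p_w/D$ and $\nu_w\le3^wp_w\le D^2$. Comparing consecutive binomial coefficients gives
\begin{equation}\label{eq:ratios}
\nu_{j-1}\le(1-\eta)\nu_j,\qquad p_{j-1}\le4p_j\qquad\text{for }1\le j\le(3/4-\eta)k.
\end{equation}

\subsection{Testing and certification}

A tester must be correct with probability $2/3$. Repetition reduces its error to any constant at constant cost.

For $\omega\succ0$, let $\mathcal R_\omega(X)=2\int_0^\infty e^{-u\omega}Xe^{-u\omega}\,du$. This is the solution $Y$ of $\omega Y+Y\omega=2X$. The map $\mathcal R_\omega$ is positive and sends $\omega$ to $\unit$. On Hermitian matrices put $\ip{X,Y}_\omega=\tr X\mathcal R_\omega(Y)$. Then
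\[
\norm X_\omega^2=\tr\omega\mathcal R_\omega(X)^2=\max_{H=H^\dag}\bigl(2\tr HX-\tr\omega H^2\bigr).
\]
In particular, $\norm X_\omega$ decreases as $\omega$ increases. We also have $\norm X_{a\omega}^2=\norm X_\omega^2/a$ and $\norm X_1^2\le\tr(\omega)\norm X_\omega^2$. For states, $\norm{\rho-\theta}_\theta^2$ is the Bures $\chi^2$-divergence.

\begin{theorem}[{\cite[Theorem 1.3]{BOW}}]\label{thm:cert}
Fix $c>0$, and let $\theta\succeq c\unit/D$ be a known state. For $\xi\le1/2$, one can distinguish $\norm{\rho-\theta}_\theta\le\xi$ from $\norm{\rho-\theta}_\theta>2\xi$ with probability $0.99$, using $O(D/\xi^2)$ copies of $\rho$.
\end{theorem}

\section{Testing separability: upper bounds}\label{sec:upper}

Let $\cK$ be a finite set of positive definite states, and let $0<\xi\le1/2$. A \emph{$\xi$-learner} for $\cK$ always outputs some $\theta\in\cK$ and some $\omega\succeq\unit/D$ whose trace is at most a universal constant. Given copies of $\sigma\in\cK$, it achieves $\norm{\sigma-\theta}_\omega\le\xi$ with probability at least $0.9$. We will construct two learners.

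\begin{lemma}\label{lem:polytope}
If $\cK$ lies in the convex hull of $M\ge2$ states, it has a $\xi$-learner using $O(D\log M/\xi^4)$ copies.
\end{lemma}

\begin{lemma}\label{lem:local}
For qubits and $1\le w\le k$, every $\cK\subset\Sep$ has a $\xi$-learner using $O\bigl(D^2+\xi^{-2}\sum_{j<w}\nu_j+\xi^{-4}Lp_w\bigr)$ copies.
\end{lemma}

To apply the first learner we add local noise. Put $\delta_i=d_i/s$, and define
\[
\Lambda_i(X)=\frac{X+\delta_i\tr(X)\unit/d_i}{1+\delta_i},\qquad\Lambda=\Lambda_1\otimes\dots\otimes\Lambda_k.
\]
A related approximation of the set of all states by a polytope appears in~\cite{AS17}.

\begin{lemma}\label{lem:grid}
The set $\Lambda(\Sep)$ lies in the convex hull of at most $e^{5L}$ states. Moreover, $\norm X_1\le e^2\norm{\Lambda(X)}_1$ for all Hermitian $X$.
\end{lemma}
\begin{proof}
Fix one party and drop its index. Given a unit vector $x\in\CC^d$, round its $2d$ real coordinates, independently and without bias, to adjacent multiples of $\sqrt{2\delta/d}$. The result $y$ has length at most $3$. The matrix $\E yy^\dag-P_x$ is diagonal, with entries in $[0,\delta/d]$. After adding multiples of coordinate projectors, we see that $P_x+\delta\unit/d$ is a nonnegative combination of the matrices $yy^\dag$ for grid points $y$ of length at most $3$.

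The grid cubes centered at these points lie in the ball of radius $4$, which has volume $(16\pi)^d/d!$. So there are at most $(69/\delta)^d$ such points. Normalizing and taking tensor products proves the first claim.

The inverse $\Lambda_i^{-1}(X)=(1+\delta_i)X-\delta_i\tr(X)\unit/d_i$ is a combination of two channels with total absolute weight $1+2\delta_i$. Since $\prod_i(1+2\delta_i)\le e^2$, the second claim follows.
\end{proof}

\begin{theorem}\label{thm:upper}
For all dimensions and all $0<\eps<1$, the upper bound in~\eqref{eq:general} holds. For qubits, so do the upper bounds in~\eqref{eq:qubits} and~\eqref{eq:top}.
\end{theorem}
\begin{proof}
Run a $\xi$-learner for $\cK$ on $\rho$, and put $z=1+\tr\omega$. From fresh copies of $\rho$ we can prepare $\tilde\rho=(\rho+\omega)/z$. With $\tilde\theta=(\theta+\omega)/z$,
\[
\norm{\rho-\theta}_1/z\le\norm{\tilde\rho-\tilde\theta}_{\tilde\theta}\le\norm{\rho-\theta}_\omega.
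\]
By Theorem~\ref{thm:cert}, $O(D/\xi^2)$ more copies give a test that accepts each member of $\cK$ with probability $0.89$. For a universal $C$, it rejects each state $C\xi$-far from $\cK$ with probability $0.99$.

Take $\xi$ to be a small multiple of $\eps$. The copy bounds do not depend on $|\cK|$. We may therefore take $\cK$ so dense in $\Sep$, or in $\Lambda(\Sep)$, that every state of that set is accepted with probability $0.88$.

Apply this test to $\Lambda(\rho)$, using Lemmas~\ref{lem:polytope} and~\ref{lem:grid}. It gives $n^*(\eps)=O(DL/\eps^4)$. Tomography~\cite{OW} gives $n^*(\eps)=O(D^2/\eps^2)$. This proves the upper bounds in~\eqref{eq:general} and~\eqref{eq:top}. It also covers~\eqref{eq:qubits} when $w\le k/2$, since then $p_w\ge D/2$.

For $k/2<w\le(3/4-\eta)k$, use Lemma~\ref{lem:local}. By~\eqref{eq:ratios},
\[
\sum_{j<w}\nu_j=O_\eta(\nu_w),\qquad \nu_w\le 3Lp_w/\eps^2.
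\]
Also $\nu_w\ge3^{k/2}D/(k+1)$ and $\eps^{-2}\ge3^{k/2-1}/L$. So the terms $D^2$ and $D/\eps^2$ are $O(\nu_w/\eps^2)$, and the total is $O_\eta(Lp_w/\eps^4)$.
\end{proof}

We now construct the learners. Both rest on a quantum substitute for sampling from a posterior distribution.

\begin{lemma}\label{lem:sample}
Let $(\sigma,\ell)$ be a random element of $\cK\times[M]$, and let $n\ge1$. Some measurement of $\sigma^{\otimes n}$ has an outcome $(\sigma',\ell')$ with the same law as $(\sigma,\ell)$ such that, for all $A_1,\dots,A_M\succ0$,
\[
\E\tr\sigma\log A_\ell\le\E\tr\sigma(A_{\ell'}-\unit)+\frac{\log M}n.
\]
Given $\sigma'$, the label $\ell'$ is independent of $\sigma$.
\end{lemma}
\begin{proof}
Discard labels of probability zero. Define
\[
S_{t,j}=\E[1_{\ell=j}\,\sigma^{\otimes t}],\qquad S_t=\sum_jS_{t,j},\qquad f_t=\sum_j\tr S_{t,j}(\log S_{t,j}-\log S_t).
\]
We have $f_0\ge-\log M$. Operator monotonicity of $\log$ gives $f_n\le0$. Choose $t<n$ with $f_{t+1}-f_t\le(\log M)/n$.

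The derivative of $\log$ at $S_t$ is
\[
\mathcal T(X)=\int_0^\infty(S_t+u\unit)^{-1}X(S_t+u\unit)^{-1}\,du.
\]
This map is positive and self-adjoint, and $\mathcal T(S_t)=\unit$. Measure $t$ copies, assigning to the outcome $(\theta,j)$ the operator $\Pr[\sigma=\theta,\ell=j]\,\mathcal T(\theta^{\otimes t})$. The outcome has the required law because $\tr S_t\mathcal T(X)=\tr X$. The conditional independence is immediate from the form of these operators.

Let $Y=\sum_jS_{t,j}\otimes A_j$. Operator concavity of $\log$ at $S_t\otimes\unit$ gives
\[
\log Y\preceq\log S_t\otimes\unit+\sum_j\mathcal T(S_{t,j})\otimes(A_j-\unit).
\]
Hence $\tr S_{t+1}\log Y\le\tr S_t\log S_t+\E\tr\sigma(A_{\ell'}-\unit)$. Joint convexity of relative entropy gives
\[
\tr S_{t+1}(\log S_{t+1}-\log Y)\le\sum_j\bigl(\tr S_{t+1,j}\log S_{t+1,j}-\tr S_{t,j}\log S_{t,j}\bigr)-\E\tr\sigma\log A_\ell.
\]
Adding the last two inequalities yields $\E\tr\sigma\log A_\ell\le\E\tr\sigma(A_{\ell'}-\unit)+f_{t+1}-f_t$.
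\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:polytope}]
Fix $\omega\succeq\unit/D$ and $0<\beta\le1$. We claim that one measurement on $n$ copies returns $\theta\in\cK$ with
\begin{equation}\label{eq:round}
\E\norm{\sigma-\theta}_\omega^2\le\beta\norm\sigma_\omega^2+\frac{2D\log M}{\beta n}\qquad\text{for every }\sigma\in\cK.
\end{equation}
By the minimax theorem, it suffices to achieve this on average over an arbitrary known prior on $\cK$.

Call the $M$ states $\rho_1,\dots,\rho_M$, and choose $\ell$ so that $\E[\rho_\ell\mid\sigma]=\sigma$. Apply Lemma~\ref{lem:sample} with $A_j=\unit+(\beta/D)\mathcal R_\omega(\rho_j)$. Since $\rho_j\preceq D\omega$, we have $0\preceq A_j-\unit\preceq\beta\unit$. Thus $\log A_j\succeq(1-\beta/2)(A_j-\unit)$, and
\[
(1-\beta/2)\E\norm\sigma_\omega^2\le\E\ip{\sigma,\sigma'}_\omega+\frac{D\log M}{\beta n}.
\]
Equality of laws gives $\E\norm{\sigma-\sigma'}_\omega^2=2\E\norm\sigma_\omega^2-2\E\ip{\sigma,\sigma'}_\omega$. So $\theta=\sigma'$ proves the claim.

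Start from $\omega=\unit/D$ and perform rounds $i=\lceil\log_2D\rceil,\dots,1$ on fresh copies. We maintain $\E\norm\sigma_\omega^2\le2^i$ before round $i$, which holds initially. In round $i$, apply~\eqref{eq:round} with $\beta=1/16$ and $n=\lceil2^{9-i}D\log M\rceil$. This gives $\E\norm{\sigma-\theta}_\omega^2\le2^{i-3}$. Replace $\omega$ by $\omega'=\omega+2^{3-i}\theta$. By monotonicity,
\[
\E\norm\sigma_{\omega'}^2\le2\E\norm{\sigma-\theta}_\omega^2+2\E\norm\theta_{2^{3-i}\theta}^2\le2^{i-1}.
\]
These rounds use $O(D\log M)$ copies. They end with $\tr\omega\le9$ and $\E\norm\sigma_\omega^2\le1$. A final round with $\beta=\xi^2/20$ and $O(D\log M/\xi^4)$ copies has mean squared error at most $\xi^2/10$. Markov's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
We first find $\omega\succeq\sigma$. There is a channel that converts $\sigma^{\otimes n}$ into $n$ copies of a random purification $u\in\CC^D\otimes\CC^D$~\cite{TWZ}. As in~\cite{PSTW}, follow it by the covariant pure-state measurement. Its outcome $\hat u$ has density proportional to $|\ip{u|\hat u}|^{2n}$, and $\E|\ip{u|\hat u}|^2=(n+1)/(n+D^2)$.

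Write $\hat u=au+by$, where $y$ is a uniform unit vector in $u^\perp$. Regard vectors as $D\times D$ matrices, so that $\sigma=uu^\dag$. With $n=1000D^2$, we have $|a|^2\ge1/2$ and $\norm y_\infty^2\le C/D$ with probability $0.99$. For the second bound, generate $y$ by projecting and normalizing a Gaussian matrix, whose operator norm is $O(\sqrt D)$. On this event,
\[
\sigma\preceq\omega:=4\hat u\hat u^\dag+4C\unit/D.
\]
Take $C\ge1$, and delete from $\cK$ all states not dominated by $\omega$. If none remain, output any original member.

Suppose we know $\theta\in\cK$ with $\norm{\sigma-\theta}_\omega\le R$. Let $\cK_R$ be the part of $\cK$ within this distance of $\theta$. For $\beta\le1/2$, we claim that $\cK_R$ contains a $\beta R$-net $\sigma_1,\dots,\sigma_M$ with
\begin{equation}\label{eq:entropy}
\log M=O\Bigl(\log(1/\beta)\sum_{j<w}\nu_j+\frac{Lp_w}{\beta^2R^2}\Bigr).
\end{equation}
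By Lemma~\ref{lem:net}, the Gaussian width of $\Pi_w(\Sep)$ is $O(\sqrt{Lp_w/D})$. Sudakov's inequality bounds the logarithm of the covering number at Euclidean radius $r$ by $O(\text{width}^2/r^2)$. Since $\norm X_\omega\le\sqrt D\norm X_2$, the second term in~\eqref{eq:entropy} pays for a $\beta R/4$-cover of $\Pi_w(\Sep)$.

Replace the high-weight part of each state in $\cK_R$ by its center in this cover. For a given center, the resulting points lie in an affine space of dimension $\sum_{j<w}\nu_j$, within distance $2R$ of $\theta$. By the volume bound, the first term pays for covering them at radius $\beta R/4$. Moving the centers into $\cK_R$ at most doubles the total radius. This proves~\eqref{eq:entropy}.

For any prior on $\cK_R$, let $\sigma_\ell$ be the net point nearest to $\sigma$. Put $B_j=\mathcal R_\omega(\sigma_j-\theta)$. Domination by $\omega$ gives $-\unit\preceq B_j\preceq\unit$ and $\tr\sigma B_j^2\le R^2$. Apply Lemma~\ref{lem:sample} with $A_j=\unit+\beta B_j$ and $n\ge\log M/(\beta R)^2$. Since $\log A_j\succeq\beta B_j-\beta^2B_j^2$, and $\ell,\ell'$ have the same law,
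\[
\E\ip{\sigma-\theta,\sigma_\ell-\sigma_{\ell'}}_\omega\le2\beta R^2.
\]
Undoing the rounding costs at most another $2\beta R^2$. Hence
\[
\E\norm{\sigma-\sigma'}_\omega^2=2\E\ip{\sigma-\theta,\sigma-\sigma'}_\omega\le8\beta R^2.
\]
By minimax, one measurement achieves this for every $\sigma\in\cK_R$. It halves the radius except with probability $32\beta$.

Initially any $\theta\in\cK$ is within distance $\sqrt{\tr\omega}$ of $\sigma$. Use radii $R=2^i\xi$, with $i$ descending to $1$, and take $\beta=c2^{-i/4}$ for a small constant $c$. The failure probabilities sum to less than $0.09$. Round $i$ costs $O\bigl(2^{-i}(\xi^{-2}\sum_{j<w}\nu_j+\xi^{-4}Lp_w)\bigr)$ copies, and summing over $i$ proves the lemma.
\end{proof}

\section{Testing separability: lower bounds}\label{sec:lower}

Fix $\gamma>0$ and, without loss of generality, $0<\eta<1/10$. Constants in this section may depend on these two numbers.

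Let $F$ be the swap of two qubits, and let $\tau=(2\unit-F)/6$. This Werner state~\cite{Werner} is separable, being the average of $P_x\otimes P_{x^\perp}$. It satisfies $\tau\succeq\unit/6$ and $\tr F\tau=0$.

If $D$ is bounded, we need only $n^*(\eps)=\Omega(1/\eps^2)$. Compare $\tau$ with $\tau'=\tau-\eps(F-\unit/2)$, keeping the other parties in a fixed product state. The operator $F$ is nonnegative on separable states and $\tr F\tau'=-3\eps$, so $\tau'$ is $\eps$-far from separable. The two states commute and have relative entropy $O(\eps^2)$, which gives the bound. From now on $D$ is large.

Split a qubit off each of the first two parties, replacing $d_1,d_2$ by $\lfloor d_1/2\rfloor,\lfloor d_2/2\rfloor$. Discard factors of dimension one, and call the remaining system the \emph{core}. This changes $D$, $L$ and $Q$ by bounded factors. For $L$, use monotonicity and homogeneity, and note that discarding a trivial factor costs $O(\log s)$. The balance condition survives with $\gamma/2$ in place of $\gamma$.

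\emph{In the rest of this section, $k,d_i,D,L,Q,\gamma$ refer to the core.} We treat two settings together.
\begin{itemize}
\item[(A)] The dimensions are arbitrary, subject to balance. Put $p=D$ and $q=Q$, and let $Z(x,y)=\max\{|\ip{x|y}|^2,1/D\}$.
\item[(B)] All parties are qubits, and $w=\min\{\lceil\log_3(L/\eps^2)\rceil,\lfloor(3/4-\eta)k\rfloor\}$ is at least $0.36k$. Put $p=p_w$ and $q=3^wp_w$. Let
\[
Z(x,y)=2\max\{Z_0,e^{-k/100}\},\qquad Z_0=\exp\Bigl(-\frac13\sum_i(1-|u_i|)\Bigr).
\]
\end{itemize}
In (B), Maclaurin's inequality gives
\begin{equation}\label{eq:maclaurin}
\binom kj^{-1}\Bigl|\sum_{|S|=j}u_S\Bigr|\le\Bigl(\frac1k\sum_i|u_i|\Bigr)^j\le Z_0\qquad\text{for }j\ge k/3.
\end{equation}

\subsection{The hard states}

Three lemmas supply the parameters of the construction. All lemmas of this subsection are proved in Section~\ref{sec:proofs}.

\begin{lemma}\label{lem:tail}
There are constants $c_0\in(0,1]$ and $J\ge2$ such that, with $\lambda=c_0L$, a random $x$ and any product vector $y$,
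\[
\E\bigl[(\lambda Z)^Je^{\lambda Z}\bigr]\le D^{-10}.
\]
\end{lemma}

\begin{lemma}\label{lem:witness}
Let $K\le q/L$, with $K\ge D$ in (A) and $K\ge k^4D$ in (B). Let $v_1,\dots,v_K$ be random product vectors and $b_1,\dots,b_K$ uniform signs, all independent. Write $P_j=P_{v_j}$. There is a Hermitian matrix $W=W(v,b)$ such that
\[
\E\bigl[\tr W(P_j-\unit/D)\mid v_j,b_j\bigr]=\kappa b_j,\qquad\E h(W)^2\le C_1^2,\qquad\E\norm W_\infty\le C_1\sqrt{K/p}.
\]
Here $\kappa\ge1/2$ is deterministic and $C_1\ge1$ is a constant. In (B), also $W=\Pi_w(W)$.
\end{lemma}

\begin{lemma}\label{lem:match}
For every $B\ge1$ there are finitely supported real distributions $\mu_0,\mu_1$ with equal moments up to order $J$ and the following properties. The distribution $\mu_0$ lives on $[0,\infty)$ and has mean at most $1/4$. The distribution $\mu_1$ has mass $1/2$ at $-2B$ and the rest on $[0,\infty)$.
\end{lemma}

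Take $B=18C_1+6$, and let $[-A,A]$ contain both supports. Define the constants
\[
\delta=\frac1{8A^2C_1^2},\qquad\zeta=\frac1{2(9+2A)^2C_1^2},\qquad t_0=\frac1{12(2+A+4A/\delta)},\qquad C_2=\frac{36C_1}\zeta.
\]
Then set
\[
K=\Bigl\lfloor\min\Bigl\{\frac qL,\frac{t_0^2p}{C_2^2\eps^2}\Bigr\}\Bigr\rfloor\le D^2,\qquad t=C_2\eps\sqrt{K/p}\le t_0.
\]
We check that Lemma~\ref{lem:witness} applies. In (A), let $d_*=\max_id_i$. Since $k\le\log_2D$, we have $L\le d_*D^{o(1)}$, and so $Q/D\ge(d_*/2)\sqrt{D/d_*}\ge L$. Thus $K\ge D$ for $\eps\le\eps_0:=t_0/C_2$. In (B), we have $3^w\le3L/\eps^2$, so $K=\Theta(q/L)$. Moreover $q\ge\nu_{\lceil0.35k\rceil}\ge2.5^k$, so $K\ge k^4D$.

Two more ingredients are needed. The first keeps our matrices positive. Call $I\subset[K]$ \emph{admissible} if
\[
\sum_{j\in I}P_j\preceq\frac{4K}{\delta D}\unit.
\]
Given $v_1,\dots,v_K$, draw an admissible $I$ with probability proportional to $2^{|I|/\delta}$.

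\begin{lemma}\label{lem:thin}
$\E|I|\ge(1-2\delta)K$.
\end{lemma}

The second ingredient is a noise matrix $G$. In (A), put $G=0$. In (B), let $\cM$ be the set of Pauli strings with $1\le|\pi|<w-\Delta$, and let $m=|\cM|$. By~\eqref{eq:ratios} and $K\lambda=\Theta(q)$, a large enough constant integer $\Delta$ ensures
\begin{equation}\label{eq:m}
m\le K\lambda/(6A).
\end{equation}
For large $k$ we still have $w-\Delta>\lceil0.35k\rceil$, and hence $m\ge2.5^k$. With independent standard Gaussians $g_\pi$, define
\[
G=\frac14\sqrt{\frac\lambda m}\sum_{\pi\in\cM}g_\pi e_\pi,\qquad c(x,y)=\frac1m\sum_{\pi\in\cM}\chi_\pi(x)\chi_\pi(y).
\]
Since $\nu_{j-1}\le\nu_j/3$ for $j\le k/2$, at most an $e^{-k/100}$ fraction of $\cM$ has weight below $k/3$. By~\eqref{eq:kernels} and~\eqref{eq:maclaurin}, it follows that $|c(x,y)|\le Z(x,y)$.

\begin{lemma}\label{lem:mask}
We have $\Pr[\norm G_\infty>1/D]\le D^{-10}$. With probability $1-o(1)$, the matrix $\unit/D+2G$ is a separable state.
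\end{lemma}

Now draw $a_1,\dots,a_K$ independently of each other and of $(v,I,G)$, either all from $\mu_0$ or all from $\mu_1$. Define
\[
X=\frac\unit D+\frac1K\sum_{j\in I}a_j\Bigl(P_j-\frac\unit D\Bigr)+G,\qquad\rho(X)=(1-t)\,\tau\otimes\frac\unit D+t\,\frac\unit4\otimes X.
\]
Both matrices have trace one. If $\norm G_\infty\le1/D$, then $\norm X_\infty\le(2+A+4A/\delta)/D$ for every admissible $I$ and all $|a_j|\le A$. In that case
\begin{equation}\label{eq:positive}
\rho(X)\succeq\Bigl(\frac{11}{72}-\frac1{48}\Bigr)\frac\unit D\succeq\frac\unit{8D}.
\end{equation}
Let $\Phi(X)=\rho(X)^{\otimes n}$ when $\rho(X)\succeq0$, and let $\Phi(X)=0$ otherwise.

\begin{lemma}\label{lem:hybrid}
For a small enough constant $c_1>0$ and all $n\le c_1KL/\eps^2$,
\[
\norm{\E_{\mu_0}\Phi(X)-\E_{\mu_1}\Phi(X)}_1=o(1).
\]
\end{lemma}

\begin{theorem}\label{thm:lower}
If $\max_id_i\le D^{1-\gamma}$ and $\eps\le\eps_0(\gamma)$, the lower bound in~\eqref{eq:general} holds for the original system. For qubits, so do the lower bounds in~\eqref{eq:qubits} and~\eqref{eq:top}.
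\end{theorem}
\begin{proof}
Under $\mu_0$, Chebyshev's inequality gives $\bar a:=K^{-1}\sum_{j\in I}a_j\le1/2$ with probability $1-o(1)$. Write
\[
X=\Bigl(\frac12-\bar a\Bigr)\frac\unit D+\frac1K\sum_{j\in I}a_jP_j+\frac12\Bigl(\frac\unit D+2G\Bigr).
\]
By Lemma~\ref{lem:mask}, $X$ and $\rho(X)$ are separable with probability $1-o(1)$.

Under $\mu_1$, put $b_j=-1$ if $a_j<0$, and $b_j=1$ otherwise. These signs are uniform, and $\E a_jb_j\ge B$. Take $W$ from Lemma~\ref{lem:witness}, and let $Y=\tr WX-8h(W)$. We have $\tr WG=0$ and $|\tr W|/D\le h(W)$. Each index missing from $I$ changes $\tr WX$ by at most $2Ah(W)/K$. Lemma~\ref{lem:thin} and Cauchy--Schwarz therefore give
\[
\E Y\ge B/2-9C_1-2AC_1\sqrt{2\delta}=2.
\]
Also $|Y|\le(9+2A)h(W)$. From $\E Y\le1+(\E Y^2\cdot\Pr[Y\ge1])^{1/2}$ we get $\Pr[Y\ge1]\ge2\zeta$. By Markov's inequality, with probability at least $\zeta$,
\begin{equation}\label{eq:far}
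Y\ge1\qquad\text{and}\qquad\norm W_\infty\le(C_1/\zeta)\sqrt{K/p}.
\end{equation}

We claim that $\widehat W=F\otimes(8h(W)\unit-W)$ is nonnegative on product vectors of the original parties. Write the first two factors of such a vector as $\sum_{i=0}^1|i\rangle\otimes x_i$ and $\sum_{j=0}^1|j\rangle\otimes y_j$. Let $r$ be the product of the other factors. Contracting the two qubits with $F$ leaves
\[
T=\sum_{i,j}|x_i\rangle\langle x_j|\otimes|y_j\rangle\langle y_i|\otimes P_r.
\]
The partial transpose of $T$ on the second party is $zz^\dag\otimes P_r$, where $z=\sum_ix_i\otimes\bar y_i$. The vector $z$ has at most two Schmidt coefficients $s_1,s_2$, and $\tr T=s_1^2+s_2^2$.

A rank-one matrix of norm one is a linear combination of pure states with total absolute weight at most $2$; this follows by diagonalizing its Hermitian and anti-Hermitian parts. Expanding $T$ in the Schmidt bases now gives
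\[
|\tr WT|\le4(s_1+s_2)^2h(W)\le8h(W)\tr T.
\]
This proves the claim. If a local dimension was odd, extend $\widehat W$ by zero, which preserves the claim.

We have $\tr\widehat W\rho(X)=-tY/2$ and $\norm{\widehat W}_\infty\le9\norm W_\infty$. On the event~\eqref{eq:far}, H\"older's inequality puts $\rho(X)$ at trace distance at least $t/(36\norm W_\infty)\ge\eps$ from every separable state.

Amplify a tester so that its error is at most $\zeta/4$. Its accepting operator has expectation at least $1-\zeta/4-o(1)$ on $\E_{\mu_0}\Phi(X)$, and at most $1-3\zeta/4$ on $\E_{\mu_1}\Phi(X)$. By Lemma~\ref{lem:hybrid},
\[
n^*(\eps)=\Omega(KL/\eps^2)=\Omega\bigl(\min\{q/\eps^2,\;pL/\eps^4\}\bigr).
\]
In (A) this is~\eqref{eq:general}.

For qubits with $w<0.36k$, we have $L/\eps^2\le(3/2)^k=Q/D$. So (A) gives $\Omega(DL/\eps^4)$, which suffices. Otherwise (B) gives $\Omega(3^wp_w/\eps^2)$. In the range of~\eqref{eq:qubits}, passing to the core changes $k$ and $w$ by $O(1)$. By~\eqref{eq:ratios} it changes $p_w$ by a bounded factor, and~\eqref{eq:qubits} follows. In the range of~\eqref{eq:top}, we obtain $\Omega_\eta(\nu_{\lfloor(3/4-\eta)k\rfloor}/\eps^2)$ for every fixed $\eta$. Letting $\eta\to0$ gives $4^{k-o(k)}/\eps^2$.
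\end{proof}

\subsection{Proofs of the lemmas}\label{sec:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:tail}]
Consider (A). We first show that, uniformly in $r\ge1$,
\begin{equation}\label{eq:L}
L=O(rN_r^{1/r}).
\end{equation}
Put $m_i=d_i-1$ and $g=(\log N_r)/r$. We use
\[
\binom{m_i+r}{r}\ge\max\{(1+m_i/r)^r,\ (1+r/m_i)^{m_i}\}.
\]
Split the list $(m_i)$ into the entries that are at least $r$ and those below $r$. Let $L_+$ and $L_-$ be the values of the function $L$ on these two lists, with value zero on an empty list. Replacing $d_i$ by $m_i$ loses at most a factor $2$, and so does splitting the list. Thus $L\le4(L_++L_-)$.

If the first list has $a\ge1$ entries with maximum $m_*$, then $e^g\ge2^{a-1}m_*/r$. Hence $L_+\le am_*\log(ea)=O(re^g)$. If the second list has sum $S>0$, then $S\log2\le rg$, and
\[
L_-=\sum_{m_i<r}m_i\log\frac r{m_i}+S\log\frac{eS}r\le rg+\frac{S^2}r=O(re^g).
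\]
This proves~\eqref{eq:L}.

Let $U=|\ip{x|y}|^2$. By~\eqref{eq:moments} and~\eqref{eq:L}, a small universal $c_0$ gives
\[
\E e^{2\lambda U}=\sum_{r\ge0}\frac{(2\lambda)^r}{r!N_r}\le2.
\]
Let $H_r=\sum_{l\le r}1/l$. The number $\binom{d+r-1}{r}=\prod_{l\le r}(1+(d-1)/l)$ is at least $d^r/r!$, and it is also at least $d^{H_r}$. Use the first bound for a largest party and the second for the others. For fixed $r$,
\[
\E(\lambda U)^r\le r!\,(L/d_*)^r(D/d_*)^{-H_r}\le D^{-\gamma H_r+o(1)}.
\]
Take $r=2J$ large. Cauchy--Schwarz gives $\E(\lambda U)^Je^{\lambda U}\le D^{-11}$. The other term in the maximum defining $Z$ contributes at most $D^{-\gamma J+o(1)}$.

In (B), independence gives $\E Z_0^r\le\min\{1,(3/r)^k\}$. Split the exponential series at $r=\sqrt k$. For $c_0\le1/40$ and large $k$,
\[
\E e^{4\lambda Z_0}\le e(4\lambda)^{\sqrt k}+e^{4\lambda}(3/\sqrt k)^k\le D.
\]
Also $\E(2\lambda Z_0)^{2J}\le(2\lambda)^{2J}(3/(2J))^k\le D^{-23}$ for a large constant $J$. Apply Cauchy--Schwarz again. The other term in the maximum contributes $e^{-Jk/100+o(k)}$, which is at most $D^{-11}$ for large $J$.
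\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:witness}]
For any random variable $0\le U\le Z$, splitting at $\lambda U=1$ and using Lemma~\ref{lem:tail} gives
\begin{equation}\label{eq:mgf}
\E[e^{\lambda U}-1-\lambda U]\le\lambda^2\E U^2+D^{-10}.
\end{equation}
In each setting we will write $\ip{x|W|x}/4$, for fixed product $x$, as a sum of $K$ martingale differences. Their conditional absolute moments will be bounded by those of a variable $U\le Z$ with $\E U^2\le1/q$. By~\eqref{eq:mgf}, this implies
\[
\E e^{\pm\lambda\ip{x|W|x}/4}\le(1+\lambda^2/q+D^{-10})^K\le e^{2L}.
\]
Lemma~\ref{lem:net} then gives $\Pr[h(W)\ge8u]\le2e^{7L-c_0Lu}$, and hence $\E h(W)^2=O(1)$.

In (A) we use a matrix version of a Riesz product. Put $\alpha=\sqrt{D/K}\le1$ and $U_j=e^{i\alpha b_jP_j}$. Then $\E U_j=z\unit$, where
\[
z=1-\frac{1-\cos\alpha}D\ge1-\frac1{2K}.
\]
The products $V_j=z^{-j}U_1\cdots U_j$ form a martingale with $\norm{V_j}_\infty=z^{-j}\le2$. Define
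\[
W=\frac{V_K-V_K^\dag}{2i\alpha}.
\]
Then $\norm W_\infty\le2\sqrt{K/D}$, and $\E[W\mid v_j,b_j]=b_jP_j\sin\alpha/(\alpha z)$. So $\kappa=(1-1/D)\sin\alpha/(\alpha z)\ge1/2$.

The increment $\ip{x|V_j-V_{j-1}|x}$ is obtained by conditionally centering
\[
z^{-1}(e^{i\alpha b_j}-1)\ip{x|V_{j-1}|v_j}\ip{v_j|x}.
\]
By Cauchy--Schwarz and~\eqref{eq:moments}, the increment has conditional $r$th absolute moment at most $(4\alpha)^r/N_r$. Taking imaginary parts gives the required differences, with $U=|\ip{v|x}|^2$.

In (B), define
\[
T_j=\sqrt{D/p}\;\Pi_w(P_j),\qquad W=\sqrt{D/p}\sum_jb_jT_j.
\]
Then $\kappa=1$. By~\eqref{eq:kernels}, $\ip{x|W|x}$ is a sum of independent terms $b_jp^{-1}\sum_{|S|\ge w}u_S$. Each is at most $Z$ in absolute value, by~\eqref{eq:maclaurin}. Each has variance $p^{-2}\sum_{|S|\ge w}3^{-|S|}\le1/q$. These are the required differences.

For the operator norm we use two known inequalities. First, independent $N\times N$ matrices $0\preceq Y_j\preceq\unit$ satisfy $\E\norm{\sum Y_j}_\infty\le2\norm{\sum\E Y_j}_\infty+\log N$~\cite[Theorem 5.1.1]{Tropp}. Second, by~\cite[Theorem 1.2]{BBH}, fixed Hermitian $D\times D$ matrices $T_j$ and standard Gaussians $g_j$ satisfy
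\[
\E\Bigl\lVert\sum_jg_jT_j\Bigr\rVert_\infty=O\Bigl(\Bigl\lVert\sum_jT_j^2\Bigr\rVert_\infty^{1/2}+(\log D)^{3/2}\Bigl\lVert\sum_j\operatorname{vec}(T_j)\operatorname{vec}(T_j)^\dag\Bigr\rVert_\infty^{1/2}\Bigr).
\]
By Jensen's inequality, the same bound holds with random signs in place of the $g_j$.

Our matrices have $\norm{T_j}_2=1$. Invariance under local unitaries gives $\E T_j^2=\unit/D$. The matrix $\E\operatorname{vec}(T_j)\operatorname{vec}(T_j)^\dag$ is diagonal in the Pauli basis, with nonzero entries $3^{-|\pi|}/p\le1/q$. The two inequalities therefore give
\[
\E\Bigl\lVert\sum_jb_jT_j\Bigr\rVert_\infty=O(\sqrt{K/D}+k^2)=O(\sqrt{K/D}).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:match}]
Let $\ell_1,\dots,\ell_J$ be the Lagrange basis polynomials for the nodes $T,T^2,\dots,T^J$. Put $\beta_j=-2B\ell_j(-2B)/T^j$. Interpolating $x^{r-1}$ gives
\[
(-2B)^r=\sum_j\beta_jT^{jr}\qquad(1\le r\le J).
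\]
As $T\to\infty$, the product formula gives $\ell_1(-2B)\to1$ and $\ell_j(-2B)\to0$ for $j\ge2$. So for large $T$ we have $\beta_1<0$, $\sum_j|\beta_j|\le1$ and $\sum_{\beta_j>0}\beta_jT^j\le1/2$.

Let $\mu_0$ have mass $\beta_j/2$ at $T^j$ whenever $\beta_j>0$. Let $\mu_1$ have mass $1/2$ at $-2B$, and mass $-\beta_j/2$ at $T^j$ whenever $\beta_j<0$. Put the remaining mass of each at zero.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:thin}]
We first find one large admissible set, using the barrier method of Batson, Spielman and Srivastava~\cite{BSS}. Let $r_j=2/\delta+2j/(\delta D)$. Scan the vectors in order, and let $S$ be the sum of the projectors kept so far. After step $j$ we maintain
\[
S\prec r_j\unit,\qquad\tr(r_j\unit-S)^{-1}\le\delta D/2.
\]
This holds at $j=0$. At step $j$, put $R=(r_j\unit-S)^{-1}$ and
\[
y=\tr(r_{j-1}\unit-S)^{-1}-\tr R\ge\frac2{\delta D}\tr R^2.
\]
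Keep $v_j$ if $\ip{v_j|R|v_j}+\ip{v_j|R^2|v_j}/y\le1$. In that case $\ip{v_j|R|v_j}<1$, so $S+P_j\prec r_j\unit$. By the Sherman--Morrison formula, adding $P_j$ raises $\tr R$ by at most $y$. The invariant is thus preserved.

The tested quantity has conditional mean at most $\delta$, so $v_j$ is dropped with probability at most $\delta$. Since $r_K\le4K/(\delta D)$, the largest admissible size $K_*$ satisfies $\E K_*\ge(1-\delta)K$.

Now fix the vectors. The binary logarithm of the normalizing sum for $I$ is at least $K_*/\delta$. It also equals $\E[|I|\mid v]/\delta$ plus the entropy of $I$, which is at most $K$ bits. Hence $\E[|I|\mid v]\ge K_*-\delta K$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mask}]
Only (B) needs proof. A Hermitian Gaussian series $\sum_i g_iA_i$ of dimension $D$ has norm above $u$ with probability at most $2D\exp(-u^2/(2\norm{\sum_i A_i^2}_\infty))$~\cite[Theorem 4.1.1]{Tropp}. Since $\sum_\pi e_\pi^2=\unit/D$,
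\[
\Pr[\norm G_\infty>1/D]\le2De^{-m/(2\lambda D)}\le D^{-10}.
\]

For separability, consider the Gaussian field $f(x)=\sqrt{\lambda/m}\sum_{\pi\in\cM}g_\pi\chi_\pi(x)$. It has covariance $\lambda c(x,y)$ and variance $\lambda$. Also $4G=\E_xf(x)P_x$. Write its Hermite expansion as
\[
e^{f-\lambda/2}=1+f+R,\qquad R=\sum_{r\ge2}R_r.
\]
Here $R_r(x)$ is a polynomial of degree $r$ in the Gaussians. Different degrees are orthogonal, and $\E R_r(x)R_r(y)=(\lambda c(x,y))^r/r!$.

Let $\mathcal P$ be the orthogonal projection, in the variable $x$, onto the span of all the $\chi_\pi$. The entries of $P_x$ lie in the complex span of these functions. Therefore
\[
\frac\unit D+2G=\frac12\E_x\bigl[\bigl(e^{f(x)-\lambda/2}+1-\mathcal PR(x)\bigr)P_x\bigr].
\]
It suffices to show that $\E\sup_x|\mathcal PR(x)|=o(1)$.

The kernel of $\mathcal P$ is $\prod_i(1+3u_i)$, which is bounded by $D^2$ in absolute value. Hence $\sup|\mathcal P\phi|\le D\norm{\mathcal P\phi}_{L^2}$ for every function $\phi$, and
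\begin{equation}\label{eq:chaos}
\E\norm{\mathcal PR_r}_{L^2}^2=\frac{\lambda^r}{r!}\E_{x,y}\Bigl[c(x,y)^r\prod_i(1+3u_i)\Bigr].
\end{equation}
By Lemma~\ref{lem:tail}, the sum of~\eqref{eq:chaos} over $r>J$ is at most $D^{-8}$. These degrees contribute at most $D^{-3}$ to the expected supremum.

Now let $2\le r\le J$. We have $c(x,y)=\E_Su_S$, where $S$ is the support of a uniform element of $\cM$. For $u$ uniform on $[-1,1]$, the mean $\E u^j(1+3u)$ equals $1$ for $j=0,1$ and lies in $[0,3/5]$ for $j\ge2$. Expand $c^r$ using independent supports $S_1,\dots,S_r$. The expectation on the right of~\eqref{eq:chaos} is then at most $\E(3/5)^{|S_1\cap S_2|}$.

Except with probability $2e^{-k/100}$, both sets have size at least $k/3$. Given such sizes, $|S_1\cap S_2|$ is hypergeometric with mean at least $k/9$. By Hoeffding's inequality,~\eqref{eq:chaos} is therefore $e^{-\Omega(k)}$.

By invariance under local unitaries, $\E(\mathcal PR_r(x))^2=e^{-\Omega(k)}$ at every $x$. Gaussian hypercontractivity gives
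\[
(\E|\mathcal PR_r(x)|^L)^{1/L}\le L^{r/2}e^{-\Omega(k)}.
\]
The function $\mathcal PR_r$ has the form $\ip{x|H|x}$ with $H$ Hermitian. Lemma~\ref{lem:net} thus bounds its expected supremum by $2e^5L^{r/2}e^{-\Omega(k)}=o(1)$. Sum over the constantly many values of $r$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hybrid}]
Change the laws of the $a_j$ one at a time. Since $K\le D^2$, it suffices to show that each change costs $O(D^{-5})$ in trace norm. Fix $j$ and condition on $(a_i,v_i)$ for all $i\ne j$. The outcomes with $j\notin I$ cancel. For $I'\subset[K]\setminus\{j\}$,
\[
\Pr[I=I'\cup\{j\}\mid v]=2^{1/\delta}\,\mathsf p(I')\,\phi_{I'}(v_j),\qquad0\le\phi_{I'}\le1,
\]
where $\mathsf p$ is the law of the random admissible set when $v_j$ is deleted. This holds because subsets of admissible sets are admissible, and deleting $v_j$ can only decrease the normalizing sum.

Fix an admissible $I'$, and write $\phi=\phi_{I'}$ and $\mu=\mu_1-\mu_0$. Let $X_0$ be the matrix $X$ formed from $I'$ and $G$. We must bound the trace norm of
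\begin{equation}\label{eq:step}
\E_G\E_v\,\phi(v)\int\Phi\Bigl(X_0+\frac aK\Bigl(P_v-\frac\unit D\Bigr)\Bigr)\,d\mu(a).
\end{equation}

In (A), put $E_v=P_v-\unit/D$ and $y_v=0$. In (B), put
\[
E_v=\Pi_{w-\Delta}(P_v),\qquad y_v=\frac4K\sqrt{\frac m\lambda}\,\bigl(\chi_\pi(v)\bigr)_{\pi\in\cM}.
\]
Adding $(a/K)(P_v-\unit/D-E_v)$ to $G$ shifts the Gaussian vector $g$ by $ay_v$. We may therefore replace $P_v-\unit/D$ by $E_v$ in~\eqref{eq:step}, provided we insert the density
\[
\Gamma_{a,v}=\exp\bigl(a\ip{y_v,g}-a^2\norm{y_v}^2/2\bigr).
\]
These densities satisfy $\E_g\Gamma_{a,v}\Gamma_{a',v'}=e^{aa'\ip{y_v,y_{v'}}}$.

Let $H_v=(t/K)(\unit/4)\otimes E_v$. In (A), $|\tr E_vE_{v'}|\le Z(v,v')$. In (B), equations~\eqref{eq:kernels}, \eqref{eq:ratios} and~\eqref{eq:maclaurin} give $|\tr E_vE_{v'}|\le4^\Delta(p/D)Z(v,v')$. So in both settings $D|\tr H_vH_{v'}|=O(\eps^2/K)\,Z$. Also, in (B), $\ip{y_v,y_{v'}}=16m^2c(v,v')/(K^2\lambda)$. By~\eqref{eq:m}, for $c_1$ small enough,
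\begin{equation}\label{eq:budget}
A^2|\ip{y_v,y_{v'}}|+8DnA^2|\tr H_vH_{v'}|\le\lambda Z(v,v').
\end{equation}

The variable $\E_v\int\Gamma_{a,v}\,d(\mu_0+\mu_1)(a)$ has second moment at most $4\E e^{\lambda Z}\le12$. By Cauchy--Schwarz and Lemma~\ref{lem:mask}, the event $\norm G_\infty>1/D$ contributes $O(D^{-5})$.

Outside that event, $\rho_0=\rho(X_0)\succeq\unit/(8D)$ by~\eqref{eq:positive}. Also $\norm{aH_v}_\infty\le tA/(4K)\le1/(8D)$, so $\rho_0+aH_v$ is a state. For fixed $G$, the operator to be bounded is thus
\[
Y=\E_v\,\phi(v)\int\Gamma_{a,v}\,(\rho_0+aH_v)^{\otimes n}\,d\mu(a).
\]
Cauchy--Schwarz gives $\norm Y_1^2\le\tr\bigl((\rho_0^{-1})^{\otimes n}Y^2\bigr)$. Expand $Y$ according to the set of positions occupied by $H_v$. Since $\tr H_v=0$, the cross terms between different sets vanish. Therefore
\begin{align*}
\norm Y_1^2&\le\sum_{r=0}^n\binom nr(8D)^r\Bigl\lVert\E_v\,\phi(v)\int\Gamma_{a,v}\,a^rH_v^{\otimes r}\,d\mu(a)\Bigr\rVert_2^2\\
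&=\E_{v,v'}\,\phi(v)\phi(v')\iint\Gamma_{a,v}\Gamma_{a',v'}\,(1+8Daa'\tr H_vH_{v'})^n\,d\mu(a)\,d\mu(a').
\end{align*}
This bound is nonnegative for every $G$, so we may average it over all $G$. The integrand becomes
\[
e^{aa'\ip{y_v,y_{v'}}}(1+8Daa'\tr H_vH_{v'})^n,
\]
which is a power series in $aa'$. Its terms of degree at most $J$ integrate to zero, because the moments match. By~\eqref{eq:budget}, its term of degree $r$ is at most $(\lambda Z)^r/r!$ in absolute value. By Lemma~\ref{lem:tail}, the average is at most
\[
4\E\sum_{r>J}\frac{(\lambda Z)^r}{r!}\le4\E\bigl[(\lambda Z)^Je^{\lambda Z}\bigr]\le4D^{-10}.
\]
Hence~\eqref{eq:step} has trace norm $O(D^{-5})$, as required.
\end{proof}

\end{document}
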